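# A Short Proof that Valid Cycles Rule Out Compatible OSPF Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an OSPF network, traffic follows the shortest paths given by one set of link weights, so not every collection of routing patterns can be realized. Broström and Holmberg showed that no weights can realize two patterns that form a so-called valid cycle.

We prove this directly from the definition of compatible weights, for acyclic patterns that each have a single origin or a single destination. The proof compares two ways of sending packets to the same nodes, and uses neither linear programming nor node potentials. A second short argument covers arbitrary patterns when compatibility is expressed by minimum cost flows or by the original linear model. An example shows that such patterns need this change of definition.

**Key words:** OSPF, routing, shortest paths, compatible weights, valid cycle.

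## 1 Introduction

The operator of an OSPF (Open Shortest Path First) network controls the routing by assigning weights to the links. The routers then use all shortest paths, splitting the traffic when there are ties. If the desired routing patterns cannot be obtained from any weights, the operator needs to know where the conflict lies.

A classical necessary condition is sub-optimality: two patterns that both lead from one node to another must do so by the same paths. Further conditions for undirected graphs are studied in [2]. Broström and Holmberg [4] found a stronger condition for directed graphs with splitting, namely the absence of *valid cycles*. This is their main theorem (Theorem 2 in [4]). It is developed further in [5] and, for non-spanning patterns, in [6].

The proof in [4] first shows that compatible weights yield a solution of a linear model with node potentials. It then dualizes the model and obtains an unbounded dual solution from the cycle. The simplest earlier proof known to us is also indicated in [4]. It keeps the first step, and replaces the dualization by a summation of constraints around the cycle. Our proof needs neither the first step nor the model.

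The idea of rerouting is not new. The dual solution in [4] moves two commodities in opposite directions around the cycle, and our argument can be read as carrying out that movement on actual paths. Bodwin [3] rules out systems of unique shortest paths by comparing them with other paths of the same total weight. What we offer is a short application of this idea to all valid cycles, ties included. We have not seen [5], the text of [6] beyond its abstract, or the report to which [4] defers its direct proof, so our comparison rests on the account in [4].

Section 2 contains the definitions and section 3 the complete proof. Patterns with several origins and destinations are treated in section 4. Section 5 recalls how valid cycles are found, section 6 gives an example, and section 7 concludes.

## 2 Problem formulation

Let $G=(N,A)$ be a directed graph. The desired patterns are nonempty arc sets $A_1,\dots,A_m\subseteq A$ without directed cycles, called *SP-graphs*. Each arc $(i,j)$ is to receive a weight $w_{ij}>0$, which need not be an integer. We write $W(X)$ for the total weight of an arc set or a walk $X$. Paths and walks are directed. Since the weights are positive, every shortest walk is a path.

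**Definition 1** The weights $w$ are *compatible* with an SP-graph $S$ if, whenever $S$ contains a path from $s$ to $t$, the shortest walks from $s$ to $t$ in $G$ are exactly the paths from $s$ to $t$ in $S$. They are *compatible weights* if this holds for each of $A_1,\dots,A_m$.

In [4] each SP-graph is assumed to be the result of a shortest path calculation. A calculation from one origin gives an *out-graph*, in which one node, the root, has a path in $S$ to every node of $S$. A calculation towards one destination gives an *in-graph*, in which every node of $S$ has a path in $S$ to the root. We call both kinds *rooted*. The two kinds may be mixed, and they need not span $N$.

A *cycle* may use arcs in either direction. Having chosen a direction of traversal, we write it as $C=F\cup B$, where $F$ holds the forward arcs and $B$ the backward arcs.

**Definition 2** ([4]) The cycle $C=F\cup B$ is *valid* if there are indices $l'$ and $l''$ such that $B\subseteq A_{l'}$ and $F\subseteq A_{l''}$, while at least one of the inclusions $F\subseteq A_{l'}$ and $B\subseteq A_{l''}$ fails.

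Neither part of a valid cycle is empty, since the other part would then be a directed cycle in an SP-graph.

## 3 Rerouting around a cycle

We consider one SP-graph at a time.

**Lemma 1** *Let $w$ be compatible with a rooted SP-graph $S$, and let $C=F\cup B$ be a cycle with $F$ and $B$ nonempty and $B\subseteq S$. Then $W(B)\le W(F)$, with equality only if $F\subseteq S$.*

**Proof:** By reversing all arcs if necessary, we may assume that $S$ is an out-graph. The cycle splits into maximal directed paths, lying alternately in $B$ and in $F$. Call their first nodes *forks* and their last nodes *joins*. One $B$-path and one $F$-path start at each fork, and one of each kind ends at each join.

Send one packet from the root to each fork, along a path in $S$. If all packets continue along the $B$-paths, one packet reaches each join, and it does so within $S$, hence by a shortest walk. If instead they all continue along the $F$-paths, again one packet reaches each join. So the total weight travelled cannot decrease, and it changes by $W(F)-W(B)$. If the change is zero, all the new walks are shortest too. They then lie in $S$, and so does $F$. □

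**Theorem 1** *If two rooted SP-graphs form a valid cycle, then no compatible weights exist.*

**Proof:** Suppose that $w$ is compatible with both. Lemma 1 for $A_{l'}$ gives $W(B)\le W(F)$. Lemma 1 for $A_{l''}$, with the cycle traversed the other way, gives $W(F)\le W(B)$. Equality therefore holds in both, so $F\subseteq A_{l'}$ and $B\subseteq A_{l''}$, contrary to Definition 2. □

**Comments:** The direct proof in [4] rests on potentials $\pi^l$ satisfying

$$
w_{ij}+\pi^l_i-\pi^l_j=0\quad\text{for }(i,j)\in A_l,\qquad
w_{ij}+\pi^l_i-\pi^l_j\ge 1\quad\text{for }(i,j)\notin A_l. \tag{1}
$$

They are obtained there from dual solutions of shortest path problems, followed by scaling. One can shorten this by using signed distances to or from the root as potentials, which also gives a brief proof. One must then still define the potentials, prove that they determine $A_l$ arc by arc, and sum around the cycle. In Lemma 1 these three steps are replaced by a single comparison, to which Definition 1 applies as it stands.

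The root is used only as a common starting point for the packets. It is therefore enough that the forks can be reached in $S$ from a common node, or that the joins can reach a common node in $S$. With only one fork this is automatic, and we recover the usual argument for sub-optimality.

## 4 Several origins and destinations

Under Definition 1, the assumption of roots cannot be replaced by the assumption that each SP-graph contains a spanning tree. Let

$$A=\{(1,3),(1,4),(2,3),(2,4)\},\qquad A_1=A\setminus\{(1,3)\},\qquad A_2=A\setminus\{(1,4)\}.$$

Both SP-graphs are spanning trees when directions are ignored. The cycle with $B=\{(1,4),(2,3)\}\subseteq A_1$ and $F=\{(1,3),(2,4)\}\subseteq A_2$ is valid. Yet no two nodes are joined by more than one path, so all weights are compatible.

For patterns without a root, the theorem must thus be read in terms of the optimization problems that produce them. In [4] these are shortest path problems in flow form, with a right-hand side $b^l$ describing the origins and destinations.

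**Definition 3** The weights $w$ are *flow-compatible* with $S$ if, for some vector $b$, the arcs of $S$ are exactly those that carry positive flow in at least one optimal solution of

$$
\min\sum_{(i,j)\in A}w_{ij}x_{ij}\quad\text{s.t.}\quad \sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b_i\ \ \forall i\in N,\qquad x\ge0 .
$$

The same rerouting works here, as the standard cycle test for minimum cost flows (see [1]).

**Lemma 2** *Let $w$ be flow-compatible with $S$, and let $C=F\cup B$ be a cycle with $B\subseteq S$. Then $W(B)\le W(F)$, with equality only if $F\subseteq S$.*

**Proof:** Averaging optimal flows gives an optimal flow that is positive on all of $S$. Subtract a small $\varepsilon>0$ on $B$ and add $\varepsilon$ on $F$. The flow remains feasible, so the change in cost, $\varepsilon(W(F)-W(B))$, is nonnegative. If it is zero, the new flow is optimal and positive on $F$, so $F\subseteq S$. □

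**Theorem 2** *If two SP-graphs, rooted or not, form a valid cycle, then no weights are flow-compatible with both, and system (1) has no solution with $w>0$.*

**Proof:** For the first claim, repeat the proof of Theorem 1 with Lemma 2 in place of Lemma 1.

For the second, we show that (1) makes $w$ flow-compatible with each $A_l$. Let $b$ be the vector of net outflows when each arc of $A_l$ carries one unit and the other arcs carry nothing. The cost of any feasible flow $x$ is

$$\sum_{(i,j)\in A}(w_{ij}+\pi^l_i-\pi^l_j)\,x_{ij}-\sum_{i\in N}\pi^l_ib_i .$$

The second sum is constant. The first is nonnegative, and vanishes exactly when $x$ uses only arcs of $A_l$. So the unit flow on $A_l$ is optimal, and no optimal flow uses any other arc. □

System (1), with $w\ge1$, is the model P1 of [4]. Theorems 1 and 2 thus cover both the non-existence of weights and the infeasibility of that model.

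## 5 Finding valid cycles

A polynomial method for finding valid cycles is given in [4], and faster ones in [6]. For completeness we include a test by strongly connected components. As we recall it, this idea is also due to Broström and Holmberg, and we claim no novelty for it.

Given $l'$ and $l''$, form a graph $H$ on $N$ from the arcs of $A_{l''}$ and reversed copies of the arcs of $A_{l'}$. Call an arc of $H$ *eligible* if it comes from an arc that belongs to only one of the two SP-graphs.

**Lemma 3** *The two SP-graphs form a valid cycle if and only if some eligible arc has both ends in the same strongly connected component of $H$.*

**Proof:** A valid cycle gives a directed cycle in $H$ through an eligible arc. Conversely, an eligible arc within a component lies on a simple directed cycle of $H$. This cycle cannot use both copies of an arc of $G$, since it would then consist of those two copies, and neither is eligible. It therefore gives a cycle in $G$, which satisfies Definition 2. □

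The components can be computed in $O(|N|+|A|)$ time [7], so all pairs of SP-graphs can be tested in $O(m^2(|N|+|A|))$ time.

## 6 A small example

We illustrate the proof with the six-node instance of [4]. It has the in-tree and the out-tree

$$A_1=\{(1,6),(2,5),(3,4),(4,6),(5,6)\},\qquad A_2=\{(1,2),(1,3),(1,6),(2,4),(3,5)\}.$$

The cycle with $B=\{(2,5),(3,4)\}$ and $F=\{(2,4),(3,5)\}$ is valid. Its forks are 2 and 3, and its joins are 4 and 5.

For $A_1$, packets from nodes 2 and 3 to node 6 should use 2-5-6 and 3-4-6 rather than 2-4-6 and 3-5-6. Both choices use $(4,6)$ and $(5,6)$ once, so $W(B)<W(F)$.

For $A_2$, packets from node 1 to nodes 4 and 5 should use 1-2-4 and 1-3-5 rather than 1-3-4 and 1-2-5. Both choices use $(1,2)$ and $(1,3)$ once, so $W(F)<W(B)$. Hence no compatible weights exist.

## 7 Conclusions

Each of the two SP-graphs of a valid cycle requires its own part of the cycle to weigh no more than the other part, and at least one of them requires it to weigh less. For rooted SP-graphs this follows from the definition of compatible weights by a single rerouting of packets. For other SP-graphs it follows in the same way once compatibility is expressed by flows. The condition obtained is that of [4], and the computations reported there show that it is not sufficient in general.
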